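# Counting Quantifiers in Weighted First-Order Model Counting under Evidence or a Linear Order: Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted first-order model counting for two-variable logic with counting quantifiers takes time polynomial in the domain size. The best published general bound on the degree of the polynomial is linear in the counting parameters. We prove that, under stated complexity assumptions, this dependency is optimal in two tractable settings.

First, we allow binary evidence that forms a forest. We give a sentence with $O(s)$ cells and counting parameters $k_1,\dots,k_m$ whose optimal degree lies between $\sigma K$ and $K+2$. Here $K=s(\prod_i(k_i+1)-1)$, and $\sigma\le 1$ is the optimal exponent for counting satisfying assignments of Boolean formulas, which the formula version of the strong exponential time hypothesis asserts to be $1$. Already with one quantifier $\exists^{=k}$, the problem is #W[1]-hard in $k$.

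Second, we allow the linear order axiom and cardinality constraints, but no evidence. We give one sentence with a parameter $k$ whose degree equals, up to constant factors, the degree needed to count the accepting branches of machines with time $y$ and memory $\Theta(k\log y)$ on input $y$. Its degree is bounded independently of $k$ if and only if all sentences of the language share one bound on the degree.

Sentences with neither evidence nor order are not covered.

## 1 Introduction

Weighted first-order model counting (WFOMC) asks for the total weight of the models of a sentence on a domain of size $n$. It underlies lifted inference in statistical relational models (Van den Broeck et al., 2011). A language is *domain-liftable* if each of its sentences can be counted in time polynomial in $n$.

The two-variable fragment $\mathbf{FO}^2$ is domain-liftable (Van den Broeck, 2011; Van den Broeck et al., 2014), and so is its extension $\mathbf C^2$ by counting quantifiers (Kuželka, 2021). Liftability survives the addition of a linear order axiom (Tóth and Kuželka, 2023), or of binary evidence of bounded treewidth (Kůla et al., 2025).

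Liftability alone says nothing about the degree of the polynomial. Tóth and Kuželka (2024) showed that the degree of the existing algorithms was exponential in the parameter $k$ of a quantifier $\exists^{=k}$. They made it quadratic, tested the result with and without the order axiom, and asked whether the dependency can be reduced further. Sun et al. (2026) made it linear, with an algorithm that also supports the order axiom. We know of no earlier lower bound on the degree in terms of $k$.

We show where the improvements must stop once evidence or order is present.

- **Evidence (Theorem 3).** For one sentence with parameter $k$, unweighted counting under forest-shaped evidence is #W[1]-hard. Hence time $f(k)\,n^{O(1)}$ is impossible unless FPT = W[1]. If counting satisfying assignments of Boolean formulas needs exponential time, the worst-case degree for normal-form sentences with $p$ cells is $\Theta(p\prod_i(k_i+1))$. If exhaustive search is essentially optimal for formulas, we determine the degree of our sentences within an additive $2$.
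- **Order (Theorem 4).** Here the weights are fixed, one cardinality constraint is used, and the only input is $n$. One sentence with parameter $k$ is complete for counting with $\Theta(k\log n)$ bits of memory. Its degree is $\Theta(k)$ unless exhaustive search can be made subexponential for every polynomial-time, linear-space test on strings of a given length.

Both results have the same source. Suitable signed combinations of vertices of degree at most $k$ behave like $k$ independent variables. A single quantifier therefore supplies $k$ registers of $\log n$ bits, although the sentence has no predicates with which to name them.

Recent preprints report that the exponential time hypothesis (ETH) and its counting version are false (OpenAI, 2026; arXiv:2612.34699). We use neither hypothesis. Our main statements are unconditional reductions, and assumptions enter only in their consequences.

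Section 2 fixes the notation. Section 3 proves the upper bound to be matched, and Section 4 develops the common tool. Sections 5 and 6 treat evidence and order. Section 7 discusses related work, and Section 8 concludes.

## 2 Background

We write $[n]=\{1,\dots,n\}$ and let $0^0=1$. For vectors $\alpha,\mathbf k\in\mathbb N^m$, we write $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$ and $\mathbf x^\alpha=\prod_i x_i^{\alpha_i}$. The relation $\alpha\le\mathbf k$ is coordinatewise.

### 2.1 First-Order Logic

All predicates are unary or binary. A $\mathbf{UFO}^2$ sentence has the form $\forall x\forall y\,\psi(x,y)$ with $\psi$ quantifier-free. A *valid cell* is a truth assignment to the atoms in the single variable $x$ that satisfies $\psi(x,x)$.

A sentence is in *normal form* if it is
$$\forall x\forall y\,\psi(x,y)\ \wedge\ \bigwedge_{i=1}^m\forall x\,\bigl(G_i(x)\Rightarrow\exists^{=k_i}y\ \varphi_i(x,y)\bigr),$$
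where $G_i$ and $\varphi_i$ are quantifier-free formulas in the vocabulary of $\psi$, and $k_i\ge1$. Its cells are those of $\psi$. We put $\Pi=\prod_i(k_i+1)$.

We use three further constructs.

- A *cardinality constraint* is an equation $\sum_R a_R|R|=g(n)$. Here $|R|$ is the number of true atoms on $R$, the $a_R$ are fixed integers, and $g$ is a fixed integer-valued polynomial of degree at most two.
- The *linear order axiom* requires a predicate $\le$, with weights $1$, to be a linear order.
- *Evidence* is part of the input and completely interprets some designated predicates. Its graph joins two distinct elements that occur together in a true evidence atom. It is *forest evidence* if this graph is a forest.

### 2.2 Weighted First-Order Model Counting

Each predicate $R$ has fixed rational weights $w(R)$ and $\overline w(R)$, equal to $1$ unless specified. A structure weighs the product of $w$ over its true atoms and of $\overline w$ over its false atoms. $\mathrm{WFOMC}(\Gamma,n)$ is the total weight of the models of $\Gamma$ on $[n]$ that agree with the evidence, if there is any.

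**Definition 1 (Degree).** The *degree* of a counting problem is the infimum of all $d\ge1$ such that some algorithm solves it in $O(n^d)$ bit operations on a random-access machine. We write $\deg\Gamma$ for the degree of WFOMC for $\Gamma$.

We collect the earlier results that we need.

**Theorem 1.**

(a) *(Kůla et al., 2025, Section 3.2.) For a $\mathbf{UFO}^2$ sentence with $p$ valid cells and evidence of bounded treewidth, WFOMC takes $O(n^{2p+1})$ arithmetic operations.*

(b) *(Tóth and Kuželka, 2023.) For a $\mathbf{UFO}^2$ sentence with $p$ valid cells and the order axiom, WFOMC equals*
$$n!\sum_{c_1,\dots,c_n\in[p]}\ \prod_i w_{c_i}\prod_{i<j}r_{c_ic_j},$$
*where $w_c$ and $r_{cc'}$ are fixed polynomials in the weights.*

(c) *(Kuželka, 2021; see also Tóth and Kuželka, 2024, Section 2.3.) Every $\mathbf C^2$ sentence with cardinality constraints can be replaced by a $\mathbf{UFO}^2$ sentence with cardinality constraints. For large $n$, this changes WFOMC only by a fixed number of factors $(k!)^n$ and $\binom nk$. The replacement remains valid under the order axiom (Tóth et al., 2026, Lemma 2).*

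### 2.3 Two Measures of Hardness

**Definition 2.** Let $\sigma$ be the infimum of all $a$ such that the satisfying assignments of a Boolean formula over $\wedge,\vee,\neg$, with $v$ variables and size $t\ge v$, can be counted in time $2^{av}t^{O(1)}$.

Exhaustive search gives $\sigma\le1$. The formula version of the strong exponential time hypothesis (Abboud et al., 2016) implies $\sigma=1$.

An instance without evidence is a single number, so for that setting we measure against problems whose instances are single numbers too.

**Definition 3.** A *$\kappa$-machine* is an always halting nondeterministic Turing machine $M$ with a binary work tape and an input $y\in\mathbb N$ given in binary. For all large $y$, every branch takes at most $y$ steps and uses at most $\kappa b$ work cells, where $b$ is the bit length of $y$.

Let $\#M(y)$ be the number of accepting branches. Let $e(\kappa)$ be the supremum, over all $\kappa$-machines, of the degree of $\#M$ as measured in $y$.

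The function $e$ is nondecreasing. Dynamic programming over configurations gives $e(\kappa)\le\kappa+2$.

## 3 An Upper Bound to Match

We need a linear upper bound that remains valid under evidence. The following encoding provides one. Like that of Kuželka (2021), it first enforces at least $k$ witnesses and then fixes their total number.

**Lemma 1.** *A normal-form sentence with $p$ valid cells has the same WFOMC as a $\mathbf{UFO}^2$ sentence with at most $p\Pi$ valid cells and one additional cardinality constraint. This also holds under evidence, cardinality constraints or the order axiom on the original predicates.*

*Proof.* For each $i$, remove the $i$-th counting conjunct and add unary predicates $L_{i,0},\dots,L_{i,k_i}$. Require exactly one of them on each element satisfying $G_i$, and none on the other elements. Define $W_{i,j}(x,y)\Leftrightarrow L_{i,j}(x)\wedge\varphi_i(x,y)$, and set
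$$w(L_{i,j})=\frac{(-1)^{k_i-j}}{j!\,(k_i-j)!},\qquad w(W_{i,j})=j.$$
Finally, add the constraint $\sum_{i,j}|W_{i,j}|=\sum_{i,j}k_i|L_{i,j}|$. A new cell is determined by an old cell and the labels, so there are at most $p\Pi$ of them.

Fix the original predicates. Let $d_i(x)$ be the number of $y$ satisfying $\varphi_i(x,y)$. The constraint says that the numbers $d_i(x)-k_i$ sum to zero over all pairs $(i,x)$ with $G_i(x)$. Summing over labels contributes, for each such pair, the factor
$$\sum_{j=0}^{k_i}\frac{(-1)^{k_i-j}\,j^{d_i(x)}}{j!\,(k_i-j)!}.$$
This is a Stirling number of the second kind. It is $0$ for $d_i(x)<k_i$ and $1$ for $d_i(x)=k_i$. So the structure keeps its weight if all the equalities $d_i(x)=k_i$ hold, and contributes zero otherwise. ∎

**Theorem 2.** *Under evidence of bounded treewidth, a normal-form sentence with $p$ valid cells has degree at most $2p\Pi+O(1)$, with an absolute additive constant.*

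*Proof.* Apply Lemma 1, drop its constraint $\sum_R a_R|R|=0$, and multiply each $w(R)$ by $z^{a_R}$. The answer is the constant term of a Laurent polynomial with exponents $O(n^2)$ in absolute value. Interpolate it from $O(n^2)$ applications of Theorem 1(a), on numbers with $O(n^2\log n)$ bits. ∎

## 4 Turning Degrees into Variables

### 4.1 A Worked Example

Consider simple bipartite graphs whose two sides are called *sources* and *sinks*. Represent a vertex of degree one by $A_1=P_1$ and a vertex of degree two by $A_2=P_1^2/2+P_2$. Represent a side by the product of its vertices.

Declare distinct monomials orthogonal, and let $\langle P_1^aP_2^b,P_1^aP_2^b\rangle=a!\,b!\,(-1/2)^b$. Then
$$\langle A_1^2,A_1^2\rangle=2,\qquad\langle A_2,A_1^2\rangle=1,\qquad\langle A_2,A_2\rangle=0,\qquad\langle A_2^2,A_2^2\rangle=1.$$
These are the numbers of graphs with the corresponding degrees. Moreover, $P_2=A_2-A_1^2/2$. Linear combinations of degree sequences therefore give separate access to $P_1$ and $P_2$.

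### 4.2 The General Case

Fix $\mathbf k=(k_1,\dots,k_m)$ and a number $s$ of colors. Introduce variables $P_{c,\alpha}$ for $c\in[s]$ and $0\ne\alpha\le\mathbf k$. There are
$$K=s(\Pi-1)$$
of them. Write $\partial_{c,\alpha}$ for the corresponding derivatives. Put
$$\gamma_\alpha=(-1)^{|\alpha|-1}\,\frac{(|\alpha|-1)!}{\alpha!},$$
which is the coefficient of $\mathbf z^\alpha$ in $\log(1+z_1+\dots+z_m)$.

For a tuple $\mathbf x$ of variables subject to $x_i^{k_i+1}=0$, define operators on $\mathbb Q[P]$ by
$$A_c(\mathbf x)=\sum_{\alpha\le\mathbf k}A_{c,\alpha}\mathbf x^\alpha=\exp\sum_{\alpha\ne0}P_{c,\alpha}\mathbf x^\alpha,$$
$$B_c(\mathbf x)=\sum_{\alpha\le\mathbf k}B_{c,\alpha}\mathbf x^\alpha=\exp\sum_{\alpha\ne0}\gamma_\alpha\partial_{c,\alpha}\mathbf x^\alpha.$$
We identify $A_{c,\alpha}$ with the polynomial by which it multiplies. Taking logarithms expresses each $P_{c,\alpha}$ as a polynomial in the $A_{c,\beta}$. In both directions, the denominators have no prime factor above $|\mathbf k|$.

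Now take a sequence of vertices $1,\dots,N$. Each vertex $u$ is a source or a sink, and has a color $c$ and a *demand* $\alpha\le\mathbf k$. Its operator $O_u$ is $A_{c,\alpha}$ if it is a source and $B_{c,\alpha}$ if it is a sink.

A *realization* is a simple graph with edge labels in $[m]$ satisfying two conditions. Every edge joins a source to a later sink of the same color. A vertex with demand $\alpha$ meets exactly $\alpha_i$ edges with label $i$.

**Lemma 2.** *The number of realizations is the constant term of $O_N\cdots O_1\,1$.*

*Proof.* The operator $B_c(\mathbf y)$ substitutes $P_{c,\alpha}+\gamma_\alpha\mathbf y^\alpha$ for $P_{c,\alpha}$. Therefore
$$B_c(\mathbf y)A_c(\mathbf x)=\exp\Bigl(\sum_\alpha\gamma_\alpha\mathbf x^\alpha\mathbf y^\alpha\Bigr)A_c(\mathbf x)B_c(\mathbf y)=(1+\mathbf x\cdot\mathbf y)\,A_c(\mathbf x)B_c(\mathbf y).\tag{1}$$
Operators of different colors commute.

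Give each vertex $u$ its own tuple $\mathbf x_u$, and replace $O_u$ by $A_c(\mathbf x_u)$ or $B_c(\mathbf x_u)$. Move all the $B$'s to the right, where they fix $1$. A product of $A$'s has constant term $1$. What remains is $\prod(1+\mathbf x_u\cdot\mathbf x_v)$, over all sources $u$ and later sinks $v$ of the same color. Extracting the coefficient given by the demands counts the realizations. ∎

For $F=\sum_\lambda F_\lambda P^\lambda$ and $G=\sum_\lambda G_\lambda P^\lambda$, define
$$\langle F,G\rangle=\sum_\lambda\lambda!\,\gamma^\lambda F_\lambda G_\lambda,\tag{2}$$
where the variable $P_{c,\alpha}$ is assigned the constant $\gamma_\alpha$. This is the constant term of $G(\gamma\partial)F$.

Suppose that all sources precede all sinks. By Lemma 2, the number of realizations is then $\langle F,G\rangle$, where $F$ and $G$ are the products of the polynomials $A_{c,\alpha}$ over the sources and over the sinks.

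**Lemma 3.** *Let $m=s=1$, and write $A_j,B_j,P_j,\partial_j$ for $j\in[k]$. Each of the operators $P_j$ and $\partial_j$ is a rational linear combination of products of $A_1,B_1,A_k,B_k$. These combinations are computable from $k$.*

*Proof.* Comparing coefficients in (1) gives
$$B_1A_j-A_jB_1=A_{j-1},\qquad B_jA_1-A_1B_j=B_{j-1}.$$
Descending from $j=k$ produces all $A_j$ and $B_j$. The operators $P_j$ and $\gamma_j\partial_j$ are the coefficients of $\log A(x)$ and $\log B(x)$, and $\gamma_j\neq0$. ∎

## 5 A Lower Bound under Evidence

### 5.1 The Sentence

The sentence $\Theta_{s,\mathbf k}$ will evaluate the pairing (2) on two arithmetic formulas supplied as evidence. All its weights are $1$.

The unary evidence predicates are $Root$, $Sum$, $Var$, $Src$ and $Col_1,\dots,Col_s$. The binary ones are $Left$, $Right$ and $Pad_1,\dots,Pad_m$. The remaining predicates are the unary $Act$ and $Pick$ and the binary $R_1,\dots,R_m$. We abbreviate $Act(x)\wedge Var(x)$ by $Term(x)$ and call such elements *terminals*.

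First, the sentence requires the evidence to be *proper*. That is, every element has exactly one color, and the binary evidence predicates are irreflexive and join only elements that agree on $Src$.

Second, it contains the universal closures of the *local rules*
$$\begin{aligned}
&Root(x)\Rightarrow Act(x),\qquad Pick(x)\Rightarrow Act(x)\wedge Sum(x),\qquad Pad_i(x,y)\Rightarrow\neg Act(y),\\
&Left(x,y)\Rightarrow\bigl(Act(y)\Leftrightarrow Act(x)\wedge\neg Pick(x)\bigr),\\
&Right(x,y)\Rightarrow\bigl(Act(y)\Leftrightarrow Act(x)\wedge(Pick(x)\vee\neg Sum(x))\bigr).
\end{aligned}$$

Third, for each $i\in[m]$, it contains the universal closures of
$$\begin{aligned}
R_i(x,y)\Rightarrow{}&R_i(y,x)\wedge Term(x)\wedge\bigl(Src(x)\Leftrightarrow\neg Src(y)\bigr)\\
&\wedge\bigwedge_c\bigl(Col_c(x)\Leftrightarrow Col_c(y)\bigr)\wedge\bigwedge_{j\ne i}\neg R_j(x,y),\\
Term(x)\Rightarrow{}&\exists^{=k_i}y\,\bigl(R_i(x,y)\vee Pad_i(x,y)\bigr).
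\end{aligned}$$

The sentence is in normal form. All binary predicates are irreflexive, so it has at most $64s$ valid cells.

Given proper evidence, assign to each element $x$ of color $c$ the polynomial $A_x=A_{c,\alpha}$, where $\alpha_i=k_i-|\{y:Pad_i(x,y)\}|$. If some $\alpha_i$ is negative, put $A_x=0$.

Consider the elements satisfying $Src$, and all interpretations of $Act$ and $Pick$ on them that obey the local rules. Let $F$ be the sum, over these interpretations, of the product of $A_x$ over the terminals. Define $G$ in the same way on the elements not satisfying $Src$.

**Lemma 4.** *For proper evidence, the number of models of $\Theta_{s,\mathbf k}$ is $\langle F,G\rangle$. For forest evidence, it can be computed in time $n^{K+2}(\log n)^{O(1)}$.*

*Proof.* Fix $Act$ and $Pick$. The targets of $Pad_i$ are inactive, whereas the endpoints of $R_i$ are active, so no witness is counted in both relations. The admissible choices of $R_1,\dots,R_m$ are therefore the realizations on the terminals, with all sources placed first. By Lemma 2, their number is the pairing of the two products. No local rule connects the two sides, so bilinearity gives $\langle F,G\rangle$.

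On a forest, $F$ and $G$ are computed by dynamic programming, with four states per element and $O(n)$ polynomial operations. The polynomials have $K$ variables and degree $O(n)$. After we scale the factor of each element by a fixed common denominator, their coefficients are integers with $O(n)$ bits. Fast multiplication therefore takes $n^{K+1}(\log n)^{O(1)}$ time per operation (von zur Gathen and Gerhard, 2013). Evaluating (2) fits within the same total. Improper evidence has no models. ∎

### 5.2 Encoding Formulas

A *positive formula* is a binary tree whose inner nodes are $+$ and $\times$, and whose leaves are $1$ or polynomials $A_{c,\alpha}$.

**Lemma 5.** *From positive formulas for $F$ and $G$, one can construct forest evidence with $\langle F,G\rangle$ models. For fixed $s$ and $\mathbf k$, the domain size is linear in the size of the formulas.*

*Proof.* Take the two trees as evidence. Mark their roots by $Root$, their $+$ nodes by $Sum$, and the first tree by $Src$. A leaf $A_{c,\alpha}$ is marked by $Var$ and receives color $c$. For each $i$, it also receives $k_i-\alpha_i$ new $Pad_i$-neighbors on its own side. All other elements receive color $1$.

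An active sum activates exactly one child, and an active product activates both. Below an inactive node there is exactly one interpretation, and it has no terminals. By induction, the polynomial contributed by the subtree of an active node is the value of its subformula. Now apply Lemma 4. ∎

Positive formulas cannot subtract. We obtain the necessary cancellations by working modulo primes.

**Lemma 6.** *Let $\varphi$ be a Boolean formula with $v$ variables and size $t$, and let $H=2^{\lceil v/K\rceil}$. Its satisfying assignments can be counted with $K$ queries to $\Theta_{s,\mathbf k}$ under forest evidence. The domain sizes and the time of the reduction are at most $f(s,\mathbf k)\,tH\,(\log tH)^{O(1)}$ for a computable $f$.*

*Proof.* Pad $\varphi$ with unused variables so that it has $K$ blocks of $\log_2H$ variables. This multiplies the count by a known power of two. An assignment is now a point $\mathbf u\in\{0,\dots,H-1\}^K$. Rename the variables $P_{c,\alpha}$ to $P_1,\dots,P_K$, with constants $\gamma_1,\dots,\gamma_K$.

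Let $\ell$ be one of the first $K$ primes above $tH+|\mathbf k|+1$. By Bertrand's postulate, $\ell\le2^K(tH+|\mathbf k|+1)$. The product of these primes exceeds $H^K$, so it suffices to find the count modulo each of them. All $\gamma_j$ are units modulo $\ell$.

*The first polynomial.* For each bit position $i$, interpolate a polynomial $\beta_i\in\mathbb F_\ell[z]$ of degree less than $H$ that maps each $u\in\{0,\dots,H-1\}$ to its $i$-th bit. In $\varphi$, replace the $i$-th variable of block $j$ by $\beta_i(P_j)$. Eliminate disjunctions by De Morgan's laws, replace conjunctions by products, and replace $\neg a$ by $1+(\ell-1)a$.

The resulting polynomial $F$ has degree at most $tH$ in each variable. Its value $F(\mathbf u)$ is the truth value of $\varphi$ at $\mathbf u$.

*The second polynomial.* Let $\eta_d=\sum_{u=0}^{H-1}u^d$, and define over $\mathbb F_\ell$
$$G=\prod_{j=1}^K\ \sum_{d=0}^{tH}\frac{\eta_d}{d!\,\gamma_j^d}P_j^d.$$
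By (2),
$$\langle F,G\rangle=\sum_\lambda F_\lambda\prod_j\eta_{\lambda_j}=\sum_{\mathbf u}F(\mathbf u),$$
which is the required count modulo $\ell$.

*Making the formulas positive.* Write all univariate polynomials by Horner's rule. Replace each $P_j$ by its expression in the $A_{c,\alpha}$, whose size depends only on $\mathbf k$. Replace every constant by its representative in $\{1,\dots,\ell\}$, written as a positive formula of size $O(\log\ell)$.

This gives positive formulas of size $O(tH\log\ell)$, with a constant depending on $s$ and $\mathbf k$. Their coefficients in the variables $P_j$ have denominators prime to $\ell$ and reduce to those of $F$ and $G$. By (2), their pairing is congruent to $\langle F,G\rangle$, and Lemma 5 turns it into one query.

The $\beta_i$ are obtained by fast interpolation. The numbers $\eta_d/d!$ are the coefficients of $(\exp(Hz)-1)/(\exp z-1)$, and are obtained by one truncated power series division. Both steps take nearly linear time. ∎

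### 5.3 The Matching Bound

**Theorem 3.** *Consider unweighted model counting for $\Theta_{s,\mathbf k}$ under forest evidence, and let $K=s(\prod_i(k_i+1)-1)$.*

(a) *We have $\sigma K\le\deg\Theta_{s,\mathbf k}\le K+2$.*

(b) *For $m=s=1$, the problem is #W[1]-hard with parameter $k$ under fixed-parameter Turing reductions. An algorithm with time $f(k)\,n^{O(1)}$, for computable $f$, would imply* FPT = W[SAT]*, and hence* FPT = W[1].

(c) *Suppose that $\sigma>0$ and $p\ge64$. The supremum of the degrees under forest evidence, over normal-form sentences with at most $p$ valid cells and parameters $k_1,\dots,k_m$, is $\Theta(p\prod_i(k_i+1))$. The implied constants depend only on $\sigma$.*

*Proof.* (a) The upper bound is Lemma 4. By Lemma 6, an $O(n^d)$ algorithm with $d\ge1$ counts satisfying assignments in time $(t\,2^{v/K})^{d+o(1)}$. Hence $\sigma\le d/K$.

(b) Here $K=k$. Take a formula in variables $X_0,\dots,X_{N-1}$, and consider its satisfying assignments with exactly $k$ true variables. Deciding whether one exists is the defining problem of W[SAT] (Abrahamson et al., 1995). Counting them includes counting $k$-cliques, which is #W[1]-complete (Flum and Grohe, 2004).

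Introduce $k$ blocks of $\lceil\log_2N\rceil$ Boolean variables. Replace $X_j$ by a formula saying that some block spells $j$. Require the blocks to be increasing and smaller than $N$. The new formula has polynomial size and the desired number of satisfying assignments. Since $H\le2N$, Lemma 6 is a fixed-parameter reduction.

(c) The upper bound is Theorem 2. For the lower bound, take $s=\lfloor p/64\rfloor$ in (a), which gives $K\ge p\Pi/256$. ∎

In particular, if $\sigma=1$, a sentence with a single quantifier $\exists^{=k}$ and at most $64$ cells has degree between $k$ and $k+2$.

## 6 A Lower Bound under the Linear Order Axiom

We now remove the evidence, so that the input is only $n$. The sentence itself must generate the sequence of vertices. We let it run a fixed machine along the order, and use the variables $P_j$ as additional memory for that machine.

Throughout this section, $m=s=1$ in the notation of Section 4. We treat $A_1,B_1,A_k,B_k$ as four fixed letters whose meaning depends on $k$. For a word $O_1\dots O_N$, let $\mathrm{val}_k(O_1\dots O_N)$ be the constant term of $O_N\cdots O_1\,1$. It is a nonnegative integer by Lemma 2.

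### 6.1 The Sentence

A *counter machine* has finitely many states, transitions and counters. A transition acts on at most one counter, by an increment, a decrement or a zero test, and may output one letter. A run starts in the initial state with all counters at zero. A decrement is allowed only on a positive counter, and a zero test only on a zero counter. The only transition leaving the accepting state is a loop with no action and no output.

Let $Z_k(n)$ be the sum of $\mathrm{val}_k$ over the outputs of all runs with $n$ transitions that end in the accepting state.

**Lemma 7.** *For every counter machine there are sentences $\Gamma_k$ with $\mathrm{WFOMC}(\Gamma_k,n)=n!\,Z_k(n)$. Each consists of a normal-form sentence with counting parameters $(k,1,1,1)$, the order axiom and one cardinality constraint. All weights are $\pm1$. The sentences differ only in the number $k$ in one quantifier.*

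*Proof.* Give each decrement transition a *twin*, with the same states, action and output. Call the twins and the zero tests *probes* of their counters.

Introduce a unary predicate $T_\tau$ for each transition $\tau$, twins included, and require exactly one of these predicates on each element. Set $w(T_\tau)=-1$ for twins. Any property of the transition at $x$ is a disjunction of atoms $T_\tau(x)$. We use the following such properties:

- $Inc_i$, $Dec_i$ and $Probe_i$ describe the action on counter $i$, with twins satisfying $Dec_i$.
- $Src$ and $Snk$ say that the output is an $A$ or a $B$, respectively.
- $Big$ and $Small$ say that the subscript of the output is $k$ or $1$, respectively.

Write $x<y$ for $\neg(y\le x)$. All formulas below are universally closed. First, include
$$\begin{aligned}
&x<y\Rightarrow\neg Last(x)\wedge\neg First(y),&&Succ(x,y)\Rightarrow x<y,\\
&\neg Last(x)\Rightarrow\exists^{=1}y\,Succ(x,y),&&\neg First(x)\Rightarrow\exists^{=1}y\,Succ(y,x).
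\end{aligned}$$
These force $First$ and $Last$ to mark the two ends of the order. By induction from the last element, they force $Succ$ to be the successor relation. Require the states of consecutive transitions to match, the first transition to start in the initial state, and the last to end in the accepting state.

Next, include
$$\begin{aligned}
&E(x,y)\Rightarrow E(y,x),&&E(x,y)\wedge x\le y\Rightarrow Src(x)\wedge Snk(y),\\
&Big(x)\Rightarrow\exists^{=k}y\,E(x,y),&&Small(x)\Rightarrow\exists^{=1}y\,E(x,y).
\end{aligned}$$
By Lemma 2, the number of choices for $E$ is $\mathrm{val}_k$ of the output word.

Finally, include the constraint $|Up|=|Down|$, where
$$\begin{aligned}
Up(x,y)&\Leftrightarrow x<y\wedge\bigvee_i\bigl(Inc_i(x)\wedge Probe_i(y)\bigr),\\
Down(x,y)&\Leftrightarrow x<y\wedge\bigvee_i\bigl(Dec_i(x)\wedge Probe_i(y)\bigr).
\end{aligned}$$

Fix one of the $n!$ orders and a sequence of original transitions with matching states. At a position $y$ that acts on a counter, let $\nu_y$ be the number of earlier increments of that counter minus the number of earlier decrements. Then $|Up|-|Down|$ is the sum of $\nu_y$ over the probes.

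Sum over all ways of replacing decrements by twins. The signed number of ways that satisfy the constraint is the coefficient of $q^0$ in
$$\prod_{y\text{ a decrement}}(1-q^{\nu_y})\ \prod_{y\text{ a zero test}}q^{\nu_y}.$$
If some decrement has $\nu_y=0$, the product vanishes. Otherwise no counter ever becomes negative, and every decrement has $\nu_y\ge1$. The coefficient is then $1$ if all zero tests have $\nu_y=0$, and $0$ if not. Thus exactly the runs contribute, each with the value of its output. ∎

The constraint can also be put in the narrower form $|W|=\binom n2$. For $x<y$, define $W(x,y)\Leftrightarrow Up(x,y)$ and $W(y,x)\Leftrightarrow\neg Down(x,y)$, and make $W$ irreflexive.

The next lemma replaces the counter machine by a more convenient device and gives it an input.

**Lemma 8.** *Let $\mathcal U$ be a nondeterministic Turing machine that, on input $u$, uses $O(\log u)$ space and $u^{O(1)}$ time and outputs a word over the four letters. Let $V_k(u)$ be the sum of $\mathrm{val}_k$ over its accepting branches. There are a counter machine and numbers $n_u=u^{O(1)}$, computable in time $u^{O(1)}$ and independent of $k$, such that*
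$$V_k(u)=Z_k(n_{u+1})-Z_k(n_u).$$

*Proof.* Use the standard simulation that stores each half of each tape as a number in a counter (Fischer et al., 1968). These numbers are at most $u^{O(1)}$. Tape operations are multiplications and divisions by constants, performed by deterministic loops. Branches therefore correspond one-to-one to runs. For some constant $a$, the simulation started with $u\ge1$ in a counter takes at most $(u+1)^a$ steps.

Precede the simulation by rounds $j=1,2,\dots$ that have no output. Round $j$ raises the input counter to $j$ and then executes $a$ nested deterministic loops. It takes at least $j^a$ and at most $O(j^a)$ steps. After each round, the machine either starts the next round or starts the simulation.

Let $n_u$ be the time at which round $u$ ends. An accepting simulation on input $u$ first reaches the accepting state at a time in $(n_u,n_{u+1}]$. These intervals are disjoint, and the accepting loop extends every such run in exactly one way. The identity follows. ∎

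### 6.2 Storing Memory in the Quantifier

**Lemma 9.** *There are one fixed counter machine and an absolute constant $C$ such that the sentences of Lemma 7 satisfy $e(\lfloor k/2\rfloor)\le C\deg\Gamma_k$ for all $k\ge2$.*

*Proof.* Let $\kappa=\lfloor k/2\rfloor$, and let $M$ be a $\kappa$-machine. Take a large input $y$ of bit length $b$, and put $H=2^b-1<2y$.

*Registers.* Split the work tape of $M$ into $\kappa$ blocks of $b$ bits. For $i\in[\kappa]$ and $0\le v\le H$, define the operators
$$\mathrm{Put}_i(v)=P_{2i-1}^{\,v}P_{2i}^{\,H-v},\qquad\mathrm{Get}_i(v)=\frac{\partial_{2i-1}^{\,v}\partial_{2i}^{\,H-v}}{v!\,(H-v)!}.$$
Represent the tape contents $(v_1,\dots,v_\kappa)$ by the monomial $\prod_i\mathrm{Put}_i(v_i)\,1$. If $v=v_i$, then $\mathrm{Get}_i(v)$ removes the $i$-th factor. Otherwise one of its two derivatives has too high an order, and the result is zero.

*The simulator.* We describe a single machine $\mathcal U$. Its input $u$ encodes a tuple $(k,M,y,\ell)$, where $\ell$ is a prime in $(2y,y^2]$. It first computes the linear combinations of Lemma 3. For large $y$, their denominators are smaller than $\ell$.

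The machine keeps a residue $\rho$ modulo $\ell$, initially $1$. To *apply* $P_j$ or $\partial_j$, it chooses one term of the corresponding combination. It outputs the letters of that term in the order in which they act, and multiplies $\rho$ by the coefficient. It applies $\mathrm{Put}$ and $\mathrm{Get}$ factor by factor, absorbing the factorials into $\rho$. These are invertible because $H<\ell$.

The machine stores the state and the head positions of $M$, but not its work tape. It proceeds as follows.

1. It applies $\mathrm{Put}_i(0)$ for every $i$.
2. To simulate a step with the head in block $i$, it guesses $v$ and applies $\mathrm{Get}_i(v)$. It chooses a transition of $M$ consistent with $v$, and applies $\mathrm{Put}_i(v')$ for the updated block $v'$. It rejects if $M$ rejects, leaves its $\kappa b$ cells, or exceeds $y$ steps.
3. When $M$ accepts, it guesses a value $v_i$ for every block and applies all the operators $\mathrm{Get}_i(v_i)$.
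4. It splits into exactly $\rho$ accepting branches, where $0\le\rho<\ell$.

*Correctness.* Fix the chosen transitions and the guessed values, and sum over the choices of terms. By linearity, the result is congruent modulo $\ell$ to the constant term of the composed $\mathrm{Put}$ and $\mathrm{Get}$ operators applied to $1$. This is $0$ if some guess is wrong and $1$ otherwise. Sequences with correct guesses correspond one-to-one to accepting branches of $M$. Hence
$$V_k(u)\equiv\#M(y)\pmod\ell.$$

*Resources.* Apart from data depending only on $k$ and $M$, the machine stores an absolute constant number of $O(\log y)$-bit integers. For fixed $k$ and $M$ and all large $y$, it therefore uses space at most $c\log u$ and time at most $u^c$, and we have $u\le y^c$. Here $c$ is an absolute constant. Make $\mathcal U$ reject whenever it would exceed these limits. Then Lemma 8 applies to $\mathcal U$ and gives one counter machine, independent of $k$ and $M$.

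Finally, $\#M(y)=2^{O(y)}$, whereas the primes in $(2y,y^2]$ have product $2^{\Theta(y^2)}$. So $\#M(y)$ is recovered by Chinese remaindering from at most $2y^2$ values of $\mathrm{WFOMC}(\Gamma_k,\cdot)$, on domains of size $y^{O(1)}$. All exponents in this reduction are absolute constants. ∎

From now on, $\Gamma_k$ denotes the sentences of Lemma 9.

### 6.3 The Equivalence

It remains to show that machines are no easier than sentences.

**Lemma 10.** *For an absolute constant $C$, every $\mathbf{UFO}^2$ sentence with the order axiom, $p$ valid cells and $h$ cardinality constraints has degree at most $C\,e(C(p+h))$.*

*Proof.* Let the $j$-th constraint be $\sum_Ra_{j,R}|R|=g_j(n)$. Multiply each $w(R)$ by $\prod_jz_j^{a_{j,R}}$. By Theorem 1(b), WFOMC divided by $n!$ is the constant term of
$$Q(\mathbf z)=\prod_jz_j^{-g_j(n)}\sum_{c_1,\dots,c_n}\ \prod_iw_{c_i}(\mathbf z)\prod_{i<i'}r_{c_ic_{i'}}(\mathbf z).$$
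All exponents are $O(n^2)$ in absolute value. For large $n$ and a prime $\ell\in(n^3,n^4]$, the constant term is therefore congruent to $(-1)^h\sum_{\mathbf z}Q(\mathbf z)$, with the sum over $(\mathbb F_\ell^\times)^h$.

Consider a machine whose input $y=n^{O(1)}$ encodes $(n,\ell)$, and which rejects unless $n^3<\ell\le n^4$. It guesses $\mathbf z$, and then guesses $c_1,\dots,c_n$ one at a time. It remembers only how many times each cell has occurred, together with a running product $\rho$ modulo $\ell$. That suffices to compute the summand. It ends by splitting into $\rho$ accepting branches.

The machine takes $n(\log n)^{O(1)}\le y$ steps and stores $p+h+O(1)$ numbers of $O(\log y)$ bits. It is thus a $C(p+h)$-machine, and its count gives the constant term modulo $\ell$.

After multiplication by $D^{n^2}$, for a fixed $D$ that clears the denominators of the weights, the constant term is an integer with $O(n^2)$ bits. Chinese remaindering over the primes in $(n^3,n^4]$ recovers it. ∎

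**Theorem 4.** *There is an absolute constant $C$ such that, for all $k\ge2$,*
$$\frac1C\,e(\lfloor k/2\rfloor)\ \le\ \deg\Gamma_k\ \le\ C\,e(Ck).$$
*In particular, $\deg\Gamma_k=\Theta(k)$ if and only if $e(\kappa)=\Theta(\kappa)$. Moreover, the following are equivalent:*

1. *The degrees of the sentences $\Gamma_k$ are bounded independently of $k$.*
2. *The function $e$ is bounded.*
3. *One constant bounds the degrees of all $\mathbf C^2$ sentences with the order axiom, cardinality constraints and fixed rational weights.*

*Proof.* The left inequality is Lemma 9. By Lemma 1, $\Gamma_k$ has an encoding with $O(k)$ valid cells and two constraints, so Lemma 10 gives the right inequality. The statement on linear growth follows because $e$ is nondecreasing and $e(\kappa)\le\kappa+2$.

The left inequality shows that 1 implies 2. Theorem 1(c) and Lemma 10 show that 2 implies 3. Statement 1 is a special case of 3. ∎

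An assumption about $e$ is thus necessary as well as sufficient for a lower bound. Here is a concrete condition that implies linear growth.

**Corollary 1.** *Suppose that there are $\varepsilon>0$ and a deterministic polynomial-time, linear-space machine $\mathcal V$ such that the number of accepted binary strings of length $t$ cannot be computed in time $O(2^{\varepsilon t})$. Then $\deg\Gamma_k=\Theta(k)$.*

*Proof.* Fix $j\ge1$. Given a large $t$, put $b=\lceil t/j\rceil$ and $y=2^b+(jb-t)$, so that $y=O(2^{t/j})$. A machine can recover $t$ from $y$, guess a string of length $t$, and run $\mathcal V$ on it. This is an $aj$-machine, where $a$ depends only on $\mathcal V$.

If $e(aj)<\max(1,\varepsilon j)$ held for some $j>1/\varepsilon$, the accepted strings could be counted in time $O(2^{\varepsilon t})$. Hence $e(aj)\ge\varepsilon j$ for all large $j$, and Theorem 4 applies. ∎

The assumption holds, for example, if counting the models of some first-order sentence, with any number of variables, needs time exponential in the size of its Herbrand base.

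## 7 Related Work

The closest works are the upper bounds of Tóth and Kuželka (2024) and Sun et al. (2026), and the algorithm of Kůla et al. (2025). Well-known hardness results for WFOMC, such as those for three variables (Beame et al., 2015) and for two linear orders (Tóth et al., 2026), concern languages that are not liftable under standard assumptions. Our results concern the degree inside liftable languages. Parameterized hardness is also known for monadic second-order logic with cardinality constraints on graphs of bounded treewidth (Knop et al., 2019). Theorem 3(b) differs in that the predicates and the constraints stay fixed while only $k$ varies.

The identity behind Lemma 2 is classical. It is an operator form of the dual Cauchy identity (Macdonald, 1995), extended to several edge labels. Gessel (1990) used this calculus to prove that the number of $k$-regular graphs is P-recursive for each $k$. That sequence can therefore be computed with a degree independent of $k$. Our contribution is to use the same calculus to prove hardness.

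Several other ingredients are borrowed:

- Arithmetization follows Lund et al. (1992).
- Coding $k$ choices by $k\log N$ bits follows Abrahamson et al. (1995).
- Defining the successor from the order by counting follows Tóth and Kuželka (2023).
- The connection between ordered $\mathbf C^2$ and counter automata is due to Charatonik and Witkowski (2015).
- Checking many zero tests through one sum resembles the controlling counter of Czerwiński and Orlikowski (2021).
- Our $\kappa$-machines are a counting analogue, with single numbers as inputs, of the machines defining XNLP (Bodlaender et al., 2021).

The reported refutation of ETH concerns 3-CNF formulas. We know of no extension that gives $\sigma<1$ or $e(\kappa)=o(\kappa)$. The inequalities in Theorems 3(a) and 4 hold whatever the values of these quantities are.

## 8 Conclusion

Under forest evidence, the counting parameter cannot be removed from the degree by a uniform algorithm unless FPT = W[1]. If $\sigma>0$, the right worst-case degree is $\Theta(p\prod_i(k_i+1))$. Under the order axiom with cardinality constraints, a degree independent of $k$ for one particular sentence would already give a common degree for the entire language.

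These results concern exact counting, and the proofs use either the evidence or the order in an essential way. They give no lower bound for $\mathbf C^2$ without both. We also do not know whether the unboundedness of $e$ follows from FPT ≠ W[1].
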